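# A Sharp Criterion for Inhibitory Plasticity to Maintain Balance in Correlated Networks of Poisson Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory spike-timing dependent plasticity (STDP) is widely thought to keep cortical excitation and inhibition in balance. Which rules do so when activity is correlated? Is it enough that a rule steers firing rates to a target? We answer these questions for dense random recurrent networks of $N$ saturating Poisson neurons with weights of order $1/\sqrt N$, a common exponential synaptic kernel, and sufficiently strong inhibition. A homeostatic pairwise rule acts on bounded inhibitory-to-excitatory weights, with learning rate at most $1/\sqrt N$. The input consists of a constant drive of order $\sqrt N$ and arbitrarily correlated fluctuations of order one. We prove that the outcome is decided by the sign of an explicit number, $\kappa$, computed from the STDP window. If $\kappa\ge0$, time-averaged balance persists over every fixed number of plasticity time constants. If $\kappa>0$ and the even part of the window is positive definite, balance is also reached from arbitrary weights and kept on average for all time. If $\kappa<0$, a suitably designed bounded input takes a homogeneous network from its balanced fixed point to net inputs of order $\sqrt N$. Without plasticity, the same input leaves the network balanced. Every symmetric homeostatic window has $\kappa<0$, including the standard window of Vogels et al.

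## I. Introduction

In a balanced network, excitatory and inhibitory currents of order $\sqrt N$ cancel and leave a net input of order one [1,2]. Such networks can be asynchronous or correlated [3,4]. Their balance is sensitive to the weights, since a small systematic change in the synapses onto a cell is amplified by $\sqrt N$. Inhibitory STDP has been proposed as the mechanism that keeps these weights tuned [5,6].

*Akil, Rosenbaum and Josić* [7] asked which plasticity rules preserve balance in the presence of correlations. They derived equations for population-averaged rates, covariances and weights. They concluded that balance is generally maintained and that correlations have a mild effect. They also found that inhibitory STDP correlates weights with rates, so that their averaged equations do not close. This leaves open whether individual cells stay balanced.

Here we settle this question for homeostatic pairwise rules on the inhibitory-to-excitatory synapses of a network of saturating Poisson neurons, under input fluctuations of order one. We work with the spiking network itself, at finite size and positive learning rate. We do not assume that activity is asynchronous, or that weights are independent of rates.

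We find a necessary and sufficient condition. When the STDP window is deconvolved by the synaptic kernel, the result is a point mass at zero lag plus a remainder. Balance withstands all bounded inputs exactly when the point mass is at least a weighted $L^1$ norm of the remainder. Sufficiently narrow causal windows satisfy this condition. Symmetric windows never do, and under them correlations can destroy balance.

## II. Materials and Methods

### A. Network model

The network has an excitatory population $E$ and an inhibitory population $I$, each a fixed positive fraction of the $N$ cells. The index $j$ runs over $E$, $k$ over $I$, and $l$ over either. Angle brackets denote averages over cells. Time is measured in units of the synaptic time constant, so the synaptic kernel is $\alpha(t)=e^{-t}\mathbf 1_{t\ge0}$.

Connections are present independently with fixed probability $p\in(0,1]$. We set $a_{ll'}=1/p$ if $l'$ projects to $l$, and $a_{ll'}=0$ otherwise. With probability at least $1-2e^{-N}$ [8, Theorem 4.4.5],

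$$\|a-\mathbf 1\mathbf 1^T\|_{\rm op}\le C_p\sqrt N. \tag{1}$$

Our results hold for every graph satisfying Eq. (1).

Let $S_l(t)$ count the spikes of cell $l$. The synaptic currents, divided by $\sqrt N$, are

$$
\begin{aligned}
u_j(t)&=x_j(1-e^{-t})+\int_0^t\alpha(t-t')\Big[w_{\rm ee}\langle a_{jl}\,dS_l\rangle_{l\in E}-\langle a_{jk}w_{jk}(t'-)\,dS_k\rangle_k\Big],\\
u_k(t)&=x_{\rm i}(1-e^{-t})+\int_0^t\alpha(t-t')\Big[w_{\rm ie}\langle a_{kj}\,dS_j\rangle_j-w_{\rm ii}\langle a_{kl}\,dS_l\rangle_{l\in I}\Big],
\end{aligned}\tag{2}
$$

with $w_{\rm ee}\ge0$ and $w_{\rm ie},w_{\rm ii},x_{\rm i}>0$. The net input to cell $l$ is

$$h_l(t)=\sqrt N\,u_l(t-)+\xi_l(t).$$

The cell fires with intensity $\lambda_l=\phi_{\rm e}(h_l)$ or $\phi_{\rm i}(h_l)$, according to its population. The transfer functions are measurable and take values in $[0,\Lambda]$ and $[0,\Lambda_{\rm i}]$, respectively. They tend to $0$ as $h\to-\infty$ and to their upper bounds as $h\to+\infty$, with error $O(1/|h|)$. We assume that inhibition dominates at saturation:

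$$w_{\rm ii}\Lambda_{\rm i}>x_{\rm i}+w_{\rm ie}\Lambda. \tag{3}$$

The fluctuating input $\xi$ is any predictable process. It may be correlated in any way across cells and times. It has *size at most $B$* if $\mathbb E\langle|\xi_l(t)|\rangle\le B$ in both populations at all times. We take $1\le B\le\sqrt N$. Shared inputs of order one are already enough to produce spike train correlations of order one in balanced networks [3].

### B. Synaptic plasticity rules

The inhibitory weights onto excitatory cells are $w_{jk}=g(\theta_{jk})$, where $g$ is nonnegative, bounded, nondecreasing and Lipschitz. The variable $\theta_{jk}$ follows a pairwise rule with learning rate $\eta\in(0,1]$ and target rate $\rho\in(0,\Lambda)$:

$$\theta_{jk}(t)=\theta_{jk}(0)+\eta\iint_{[0,t]^2}K(t_1-t_2)\,dS_j(t_1)\,dS_k(t_2)-\eta\rho\overline K\,S_k(t). \tag{4}$$

The window $K$ is $C^2$ on each side of zero, and $K,K',K''$ are bounded and decay exponentially. We assume throughout that the rule is *homeostatic*, meaning that $\overline K=\int K>0$.

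The rule of *Vogels et al.* [5] has $K(t)=e^{-|t|/\tau}$. Taking also $g(\theta)=\min(e^\theta,w_{\max})$ gives the multiplicative version of [7], to first order in $\eta$ and with a cap on the weights.

### C. The balanced fixed point

If the excitatory cells fire at rate $\rho$, the mean currents cancel when the inhibitory rate and the weights onto cell $j$ are

$$r_{\rm i}=\frac{x_{\rm i}+w_{\rm ie}\rho}{w_{\rm ii}},\qquad w_j^*=\frac{x_j+w_{\rm ee}\rho}{r_{\rm i}}.$$

We assume that the drives $x_j$ lie in a fixed compact interval on which the classical condition $x_jw_{\rm ie}>x_{\rm i}w_{\rm ee}$ holds [1]. The numbers

$$\Delta_j=w_j^*w_{\rm ie}/w_{\rm ii}-w_{\rm ee}$$

are then bounded above and below by positive constants. We also assume that $w_j^*=g(\theta_j^*)$ with $\theta_j^*$ uniformly bounded. The network *starts at the balanced fixed point* if $\theta_{jk}(0)=\theta_j^*$ for all $j,k$.

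With equal drives and covariances neglected, mean-field theory gives $\theta'=\eta\overline K(r_{\rm e}-\rho)r_{\rm i}$, where $r_{\rm e}$ decreases with the weight. It therefore predicts a stable fixed point for every homeostatic window.

### D. Imbalance and the margin of a window

We measure imbalance by the absolute net input to single cells, averaged over cells and time:

$$\mathcal I(t)=\frac1t\int_0^t\mathbb E\big[\langle|h_j|\rangle_j+\langle|h_k|\rangle_k\big]dt'.$$

The currents cancel to leading order when $\mathcal I=o(\sqrt N)$. In the classical balanced state, $\mathcal I=O(1)$.

Write $K=M*\alpha$. Then

$$M=J\delta_0+H,\qquad J=K(0+)-K(0-),\qquad H=K+K'\ \text{ away from }0.$$

We abbreviate $M*y$ to $My$. The *margin* of the rule is

$$\boxed{\ \kappa=J-\int H_--\gamma\int H_+,\qquad \gamma=\frac{\max(\rho,\Lambda-\rho)}{\min(\rho,\Lambda-\rho)}\ } \tag{5}$$

where $H_\pm\ge0$ are the positive and negative parts of $H$.

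## III. Results

We first show that rules with nonnegative margin maintain balance, and that under a further condition they create it. We then show that every rule with negative margin can be driven out of balance. Finally, we evaluate the margin for classical windows. Constants depend on the fixed model parameters, but not on $N$, $\eta$ or the graph. The proofs are in the Appendices.

### A. Rules with nonnegative margin maintain balance

**Theorem 1.** *Let $\kappa\ge0$ and let the network start at the balanced fixed point. For each $T>0$ there is a constant $C_T$ such that every input of size at most $B$ gives*

$$
\mathcal I(T/\eta)\le
\begin{cases}
C_T\,(B+\eta\sqrt N), & \kappa>0,\\
C_T\,N^{1/4}(B+\eta\sqrt N)^{1/2}, & \kappa=0.
\end{cases}
$$

The proof uses an energy that measures the distance of the weights from $w^*$. A cell with a large positive input fires above its target, and a cell with a large negative input fires below it. The point mass in $M$ turns this relation into a loss of energy. The remainder $H$ pairs firing at one time with input at another, and correlations can give this term either sign. The margin is the dissipation left in the worst case.

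### B. Balance is attained from arbitrary weights

**Theorem 2.** *Let $\kappa>0$, and suppose that the Fourier transform of $K$ has nonnegative real part. Fix any $\theta_{\max}$. There is a constant $C$ such that all initial conditions with $|\theta_{jk}(0)|\le\theta_{\max}$ and all inputs of size at most $B$ give*

$$\mathcal I(t)\le C\Big(B+\eta\sqrt N+\frac{\sqrt N}{\eta t}\Big)\qquad\text{for all }t>0.$$

For bounded inputs and $\eta\le N^{-1/2}$, the long-time average of the net input is thus of order one. The drives $x_j$ may differ between cells. For these rules, Theorem 2 therefore proves that plasticity restores balance under sustained stimulation of a subpopulation, the protocol studied in [7].

### C. Correlated input destroys balance when the margin is negative

We call the network *homogeneous* if all $x_j$ are equal, all $\theta_j^*$ equal a fixed $\theta^*$, and $g$ is $C^2$ near $\theta^*$ with $g'(\theta^*)>0$.

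**Theorem 3.** *Let $\kappa<0$, and let a homogeneous network start at the balanced fixed point. There are constants $B,T,c>0$ and, for each sufficiently large $N$, an input with $|\xi_l(t)|\le B$ such that*

$$\mathcal I(T/\eta)\ge c\sqrt N\qquad\text{for every }0<\eta\le N^{-1/2}.$$

*The input consists of deterministic periodic signals shared within a fixed number of groups, and independent noise to the inhibitory cells. It does not depend on the graph, the spikes or $\eta$. With the weights frozen, the same input gives $\mathcal I(t)=O(1)$ uniformly in $t$.*

To see the mechanism for a symmetric window, suppose that a small deviation in the weights onto a cell produces a brief, strong excess of inhibition inside a long, weak deficit. The cell fires throughout the deficit. The window pairs these spikes with the brief excess, and so enlarges the same deviation. The learned input soon exceeds the external fluctuations, and it keeps growing linearly until it is of order $\sqrt N$.

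Theorems 1 and 3 give the classification.

**Corollary.** *Let homogeneous networks start at the balanced fixed point, with $0<\eta\le N^{-1/2}$. Then $\mathcal I(T/\eta)=o(\sqrt N)$ for every $T$ and all inputs of size $O(1)$ if and only if $\kappa\ge0$.*

### D. Classical windows

Eligibility traces with time constant $\tau$ give $K(t)=K_+e^{-t/\tau}$ for $t>0$ and $K(t)=K_-e^{t/\tau}$ for $t<0$, with $K_++K_->0$. Writing $[y]_\gamma=\gamma y_++y_-$, Eq. (5) becomes

$$\kappa=K_+-K_--[K_+(\tau-1)]_\gamma-[K_-(\tau+1)]_\gamma .$$

The Fourier transform has real part $\tau(K_++K_-)/(1+\tau^2\omega^2)>0$, so Theorem 2 applies whenever $\kappa>0$.

| Window | Coefficients | $\kappa\ge0$ exactly when |
|---|---|---|
| Symmetric [5,7] | $K_+=K_-$ | never |
| Causal | $K_+=1,\ K_-=0$ | $\tau\le1+1/\gamma$ |
| Asymmetric Hebbian | $K_+=1,\ K_-=-d,\ 0<d<1$ | $\tau\le(1+\gamma)/(d+\gamma)$ |
| Reversed asymmetry | $K_+<K_-$ | never |

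**Table I. Margins of classical windows.** Here $\tau$ is in units of the synaptic time constant.

More generally, a homeostatic window that is continuous at zero has $J=0$ and $\int H=\overline K>0$. Its margin is negative.

## IV. Discussion

We have shown that control of firing rates does not guarantee balance. The rate term of the mean-field equation depends only on the area of the window. Balance under correlated input depends on its shape. The instability in Theorem 3 lies in the differences between synapses, which equations for the mean weight do not track.

The closest earlier criterion that we know is due to *Williams, Roberts and Leen* [9]. For one cell with periodic feedforward input, they characterized the linear stability of a negative image by a Fourier condition on the window and the postsynaptic potential. Our criterion concerns a nonlinear recurrent network and all bounded inputs. Positivity of the real part of $\widehat M$ is not enough here, since the window of [5] has this property.

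*Luz and Shamir* [6] analyzed balance under Hebbian inhibitory plasticity in a feedforward circuit. *Festa, Cusseddu and Gjorgjieva* [10] showed that the window selects connectivity motifs in recurrent circuits. *MacLaurin and Vilanova* [11] proved a limit theorem for balanced networks with static all-to-all coupling.

Several of our tools come from other fields. The inequality behind Theorem 1 is of the type introduced by *Zames and Falb* [12], and versions that weight the two signs of the kernel differently appear in [13]. The energy is a Bregman divergence, as used in online learning [14]. Linearizing a population with fast noise is the method of dither [15]. Our contribution is to show that this inequality governs the plastic spiking network, and that every violation of it can be turned into a loss of balance by a bounded input.

The results have limits. They concern saturating Poisson neurons, a single exponential kernel, and one class of plastic synapses. The need for a jump in $K$ reflects the jump in that kernel. In the correlated state of [4,7], the whole external population fluctuates together. There $B$ is of order $\sqrt N$, and Theorems 1 and 2 do not establish balance. Finally, the input in Theorem 3 is designed, and its constants are large. We do not claim that typical inputs break balance, or that the effect is visible at the sizes simulated in [7].

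## V. Conclusion

For homeostatic pairwise inhibitory STDP in networks of saturating Poisson neurons, we found the exact condition under which slow plasticity preserves balance against all bounded correlated inputs. It compares the learning window with the synaptic kernel. Narrow causal exponential windows both create and maintain balance, while symmetric windows can destroy it.

## Appendix A: Population estimates

Let $\varepsilon=N^{-1/2}$ and $\rho_*=\min(\rho,\Lambda-\rho)$. A bar over a cell variable denotes its population average. Positive constants $c,C$ may change from line to line. Network variables vanish at negative times. Define

$$\psi_j=\lambda_j-\rho,\qquad b=\alpha*\bar\psi,\qquad \tilde w_{jk}=w_{jk}-w_j^*,$$

$$v_j(t)=\int_0^t\alpha(t-t')\langle a_{jk}\tilde w_{jk}(t'-)\,dS_k(t')\rangle_k .$$

Thus $b'+b=\bar\psi$ and $|b|\le\Lambda$. The variable $v_j$ is the excess inhibition onto cell $j$. We use three facts repeatedly.

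First, the network is constructed by thinning independent Poisson processes of rates $\Lambda$ and $\Lambda_{\rm i}$. Sums over spikes with exponentially decaying weights therefore have bounded moments of all orders. The martingales $d\tilde S_l=dS_l-\lambda_l\,dt$ are orthogonal. A population average of their integrals against predictable integrands with an exponential envelope is $O(\varepsilon)$ in $L^2$.

Second, Eq. (1) gives, for every vector $y$ indexed by a population,

$$\big\langle\langle(a_{ll'}-1)y_{l'}\rangle_{l'}^2\big\rangle_l\le C\varepsilon^2\langle y^2\rangle. \tag{A1}$$

This is deterministic, so $y$ may depend on the graph.

Third, let $\Phi(y)=(\Lambda-\rho)y_++\rho y_-$. Then $\Phi(y)\ge\rho_*|y|$, and saturation gives $\psi_jh_j\ge\Phi(h_j)-C$. For every real $y$,

$$-\gamma\Phi(y)\le\psi_jy\le\Phi(y),\qquad \psi_jy\ge\Phi(y)-C\varepsilon-C|y-\varepsilon h_j|. \tag{A2}$$

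**Lemma 1.** *We have*

$$\alpha*\bar\lambda_{\rm i}=r_{\rm i}(1-e^{-t})+\frac{w_{\rm ie}}{w_{\rm ii}}b+\zeta,\qquad u_j=-\Delta_jb-v_j+\zeta_j, \tag{A3}$$

*where $\mathbb E\int_0^t(|\zeta|+\langle|\zeta_j|\rangle+\varepsilon\langle|h_k|\rangle)\le C\varepsilon Bt$. This bound uses only the size of the input to $I$. Moreover,*

$$b\bar\psi\le-c|b|+C\langle|v_j|+|\zeta_j|+\varepsilon|\xi_j|+\varepsilon\rangle, \tag{A4}$$

$$\mathcal I(t)\le CB+\frac{C\sqrt N}{t}\,\mathbb E\int_0^t\langle|v_j|\rangle. \tag{A5}$$

*Proof.* Let $s_l=\alpha*dS_l$ and $U=x_{\rm i}(1-e^{-t})+w_{\rm ie}\bar s_{\rm e}-w_{\rm ii}\bar s_{\rm i}$. By Eq. (A1),

$$h_k=\sqrt N\,U+z_k+\xi_k,\qquad\langle z_k^2\rangle\le C(\langle s_j^2\rangle+\langle s_k^2\rangle). \tag{A6}$$

The process $U$ starts at zero and makes jumps of size $O(1/N)$ at total rate $O(N)$. Its drift is $-U+\langle\beta_k\rangle$, where $\beta_k=x_{\rm i}+w_{\rm ie}\bar\lambda_{\rm e}-w_{\rm ii}\lambda_k$.

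By Eq. (3) and $x_{\rm i}>0$, we have $h_k\beta_k\le-c|h_k|+C$. Since $\beta_k$ is bounded,

$$U\langle\beta_k\rangle\le-c|U|+C\varepsilon\langle1+|z_k|+|\xi_k|\rangle.$$

Itô's formula for $U^2$ gives $\mathbb E\int_0^t|U|\le C\varepsilon Bt$. This also bounds $h_k$.

Each population mean $\bar s$ differs from $\alpha*\bar\lambda$ by $O(\varepsilon)$ in $L^2$, and $\alpha*\bar\lambda_{\rm e}=\rho(1-e^{-t})+b$. Solving the definition of $U$ for $\bar s_{\rm i}$ gives the first identity in Eq. (A3). Substitution in Eq. (2), with Eq. (A1), gives the second.

Eq. (A4) follows from Eq. (A2) with $y=-\Delta_jb$. Since $b\bar\psi=(b^2/2)'+b^2$, integration gives $\mathbb E\int_0^t|b|\le C\,\mathbb E\int_0^t\langle|v_j|\rangle+C\varepsilon Bt$. With Eq. (A3), this proves Eq. (A5). ∎

If the weights are frozen at $w^*$, then $v_j=0$. Eq. (A5) thus proves the last sentence of Theorem 3.

## Appendix B: Proofs of Theorems 1 and 2

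Put $\iota=\varepsilon B+\eta$, and define

$$V=\Big\langle\frac{a_{jk}}{\Delta_j}\int_{\theta_j^*}^{\theta_{jk}}(g(\theta)-w_j^*)\,d\theta\Big\rangle_{j,k},\qquad Q(t)=\iint_{[0,t]^2}\bar\psi(t_1)K(t_1-t_2)\bar\psi(t_2)\,dt_1dt_2 .$$

Since $g$ is nondecreasing and Lipschitz, $V\ge c\langle a_{jk}\tilde w_{jk}^2\rangle$.

### 1. The energy inequality

**Lemma 2.** *If $\kappa\ge0$, then for all $t\ge0$,*

$$\frac{\mathbb EV(t)}\eta+\kappa\,\mathbb E\int_0^t\Big\langle\frac{\Phi(u_j)}{\Delta_j}\Big\rangle+\mathbb EQ(t)\le\frac{V(0)}\eta+C(1+\iota t). \tag{B1}$$

*Proof.* A jump $y$ of $\theta_{jk}$ changes the integral in $V$ by at most $\tilde w_{jk}y+Cy^2$, with $\tilde w_{jk}$ taken before the jump. The expected sum of squared jumps up to time $t$ is at most $C\eta^2t$. Up to $C\eta t$, the quantity $(\mathbb EV(t)-V(0))/\eta$ is therefore at most

$$\mathbb E\Big\langle\frac{a_{jk}}{\Delta_j}\Big[\iint_{[0,t]^2}K(t_1-t_2)\,\tilde w_{jk}((t_1\vee t_2)-)\,dS_j(t_1)dS_k(t_2)-\rho\overline K\int_0^t\tilde w_{jk}(t_2-)\,dS_k(t_2)\Big]\Big\rangle .$$

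We make three replacements in this expression.

(i) Evaluate the weight at $t_2-$ throughout. The variation of $\theta_{jk}$ between $t_2$ and $t_1$ is at most $\eta$ times a sum over spikes and spike pairs of the dominating Poisson processes. This sum has mean $O(1+|t_1-t_2|)$, also when those processes are conditioned to have points at $t_1$ and $t_2$. The cost is $O(\eta t)$.

(ii) Replace $dS_j(t_1)$ by $\lambda_j\,dt_1$. On $t_1>t_2$ the difference has mean zero. On $t_1<t_2$, compensate $dS_k$. It then suffices to bound the mean absolute value of

$$\Big\langle\frac{a_{jk}}{\Delta_j}\int_{t_1<t_2}K(t_1-t_2)\,\tilde w_{jk}(t_2-)\,d\tilde S_j(t_1)\Big\rangle_j .$$

Moving the weight back to $t_1-$ costs $O(\eta)$, as in (i). What remains is an average of orthogonal martingale integrals, which is $O(\varepsilon)$. The total cost is $O((\eta+\varepsilon)t)$.

(iii) Replace $\overline K$ by $\int_0^tK(t_1-t_2)\,dt_1$, and then let $t_2$ range over $[0,\infty)$. By exponential decay, the cost is $O(1)$.

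Now $\langle a_{jk}\tilde w_{jk}(t_2-)\,dS_k\rangle_k=dv_j+v_j\,dt_2$, and the convolution of this measure with $K$ is $Mv_j$. Hence

$$\frac{\mathbb EV(t)-V(0)}\eta\le\mathbb E\int_0^t\Big\langle\frac{\psi_j\,Mv_j}{\Delta_j}\Big\rangle+C(1+\iota t).$$

Substitute $v_j=-u_j-\Delta_jb+\zeta_j$. These terms have bounded means, so their values after time $t$ contribute $O(1)$. The term in $b$ gives $-\mathbb EQ(t)$, and the term in $\zeta_j$ gives $O(\varepsilon Bt)$.

For the term in $u_j$, note that $\kappa\ge0$ implies $J\ge0$. By Eq. (A2),

$$J\psi_ju_j\ge J\Phi(u_j)-C\varepsilon(1+|\xi_j|),$$

$$\psi_j(t_1)H(t_1-t_2)u_j(t_2)\ge-(\gamma H_++H_-)(t_1-t_2)\,\Phi(u_j(t_2)).$$

Integrating the second inequality over $t_1$ and using Eq. (5) proves Eq. (B1). ∎

### 2. Proof of Theorem 2

Plancherel's identity gives $Q\ge0$. Also $V\ge0$ and $V(0)\le C$. By Eq. (B1), $\mathbb E\int_0^t\langle|u_j|\rangle\le C(1/\eta+\iota t)$. Multiply by $\sqrt N/t$, and add the contributions of $\xi_j$ and of the inhibitory cells from Lemma 1. ∎

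### 3. Proof of Theorem 1

The even part of $K$ is continuous, and its second derivative is a finite measure. Hence $\operatorname{Re}\widehat K(\omega)\ge-C/(1+\omega^2)$. By Plancherel's identity,

$$Q(t)\ge-C\|\alpha*(\bar\psi\mathbf 1_{[0,t]})\|_2^2\ge-C\Big(1+\int_0^tb^2\Big).$$

Multiply Eq. (A4) by $|b|\le\Lambda$, and use $|b|b\bar\psi\ge(|b|^3/3)'$. Young's inequality gives

$$\mathbb E\int_0^tb^2\le C\,\mathbb E\int_0^t\langle v_j^2\rangle+C\varepsilon Bt.$$

Compensating the spikes in the definition of $v_j$ gives $\mathbb E\langle v_j^2\rangle\le C\,\alpha*\mathbb EV+C\varepsilon^2$. Since $V(0)=0$, Eq. (B1) becomes

$$\frac{\mathbb EV(t)}\eta+c\kappa\,\mathbb E\int_0^t\langle|u_j|\rangle\le C(1+\iota t)+C\int_0^t\mathbb EV.$$

Gronwall's inequality yields $\mathbb EV(t)\le C_T\iota$ for $t\le T/\eta$. If $\kappa>0$, the last display at $t=T/\eta$ proves the theorem. If $\kappa=0$, insert $\mathbb E\langle|v_j|\rangle\le C_T\sqrt\iota$ in Eq. (A5). ∎

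## Appendix C: Proof of Theorem 3

We first construct a pattern that reinforces itself. We then reduce the spiking network to equations for two learned quantities per cell, and show that their solution grows linearly. We write $\Delta=\Delta_j$ and $g_1=g'(\theta^*)$.

### 1. A self-reinforcing pattern

Recurrent inhibition holds the mean excitatory rate near $\rho$. Some cells must therefore sit at threshold, and we cannot control their firing. We assign this role to a few groups at a time and rotate it, so that it has little effect on what any one cell learns.

**A scalar signal.** Put $\varsigma(1)=\Lambda-\rho$ and $\varsigma(-1)=-\rho$. Choose $s\in\{\pm1\}$ with $\Phi(-s)=\gamma\Phi(s)$. Let $y=s\,t_0^{-1}\mathbf 1_{[0,t_0]}$. Let $\epsilon(t)=s$ on $[0,t_0]$, and $\epsilon(t)=\operatorname{sign}(-sH(t))$ elsewhere, with either sign where $H=0$.

As $t_0\to0$, we have $H*y\to sH$ in $L^1$. Therefore

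$$\int\varsigma(\epsilon)\,My\ \longrightarrow\ J\Phi(s)-\int\Phi(-sH)=\Phi(s)\kappa<0.$$

Fix $t_0$ so that the integral is negative. Modify $\epsilon$ outside $[0,t_0]$ so that it has finitely many jumps and the integral stays negative.

**Roles.** For large $L$, let $n=\lfloor\rho L/\Lambda\rfloor-1$. We define signs $\epsilon_r(t)$ for roles $r=1,\dots,L$.

- Three *buffer* roles have $\epsilon_r=0$.
- Another $\lfloor\rho_*L/(4\Lambda)\rfloor$ *pulse* roles have $\epsilon_r=\epsilon$.
- The remaining roles have signs $\pm1$ that change only when $\epsilon$ does. They are chosen so that exactly $n$ roles have sign $+1$ at each time.

Set $\sigma_r=\varsigma(\epsilon_r)$ for nonbuffer roles. Give the buffer roles the common value $\sigma_r\in[-\rho,\Lambda-\rho]$ for which $\sum_r\sigma_r=0$. Define

$$Y_r^\circ(t)=y(t)\mathbf 1\{r\text{ is a pulse role}\}+y_0\,\epsilon_r(t)e^{-|t|}.$$

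For a sufficiently small $y_0>0$ and all large $L$,

$$\nu:=-\frac1{L-1}\sum_r\int\sigma_r\,MY_r^\circ\ge c,\qquad \epsilon_rY_r^\circ\ge m|Y^\circ|_\infty\ \text{ for nonbuffer }r. \tag{C1}$$

Here $y_0,c,m>0$ do not depend on $L$, and $|\cdot|_\infty$, $|\cdot|_1$ are norms on $\mathbb R^L$.

**Rotating the roles.** A permutation $\pi$ assigns role $\pi(\omega)$ to group $\omega\in\{1,\dots,L\}$. For $q\in\mathbb R^L$, write $q^\pi_\omega=q_{\pi(\omega)}$. Let $Z^\circ$ be $Y^\circ$ minus the mean of its coordinates. Averaging over all permutations gives

$$D_\omega:=-\mathbb E_\pi\int\sigma_{\pi(\omega)}\,(MZ^\circ)^\pi\,dt=\nu\,(\mathbf e_\omega-L^{-1}\mathbf 1). \tag{C2}$$

Indeed, coordinate $\omega$ equals $\nu(L-1)/L$ because $\sum_r\sigma_r=0$. The other coordinates are equal by symmetry, and all coordinates sum to zero.

If $q$ has coordinate sum zero and $|z|_\infty\le1$, expanding the square gives $\mathbb E_\pi(q^\pi\cdot z)^2\le2L|q|_\infty^2$. A uniform permutation can be conditioned on $\pi(\omega)=r$ by applying at most one transposition. This changes $q^\pi\cdot z$ by at most $4|q|_\infty$. Hence

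$$\mathbb E_\pi\big[\mathbf 1\{\pi(\omega)\text{ is a buffer role}\}\,|q^\pi\cdot z|\big]\le CL^{-1/2}|q|_\infty .$$

Take $q=MZ^\circ(t)$, integrate over $t$, and take the supremum over $z$. It follows that replacing the buffer values of $\sigma$ in Eq. (C2) by arbitrary values in $[-\rho,\Lambda-\rho]$, depending on $\pi$ and $t$, changes the result by at most $CL^{-1/2}$ in $|\cdot|_1$. Fix $L$ so that this is at most $m\nu/20$.

**The periodic pattern.** Choose a finite union $\mathcal A$ of compact intervals that avoids the jumps of $Y^\circ$, and another such union $\mathcal A_0$ in its interior. Choose a compactly supported Lipschitz function $Y$ equal to $Y^\circ$ on $\mathcal A$. We can make $\int|Y-Y^\circ|_1$ and $\int_{\mathbb R\setminus\mathcal A_0}|MZ^\circ|_1$ as small as we wish.

Let $\bar Y$ be the coordinate mean of $Y$, and $Z=Y-\bar Y\mathbf 1$. Divide time into *episodes* of length $P$, with an episode starting at zero. Center one copy of $Z^\pi$ in each episode, cycling through the $L!$ permutations. Call the resulting periodic function $\mathcal Z(t)$. We extend $Y,\sigma,\epsilon_r,\mathcal A,\mathcal A_0$ to all episodes in the same way.

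The operator $M$ is bounded on $L^1$, and the contribution of other episodes vanishes as $P\to\infty$. Taking the approximation errors small and $P$ large proves the following.

**Lemma 3.** *Let $\psi(t)\in[-\rho,\Lambda-\rho]$. Suppose that $\psi=\sigma_{\pi(\omega)}$ on $\mathcal A_0$ in every episode in which $\omega$ has a nonbuffer role. Then, over each full period,*

$$\Big|-\frac1{L!}\int\psi\,M\mathcal Z\,dt-D_\omega\Big|_1\le\frac{m\nu}{10}.$$

We also take $P$ large enough that most of each episode is a pause. More precisely, there is a periodic Lipschitz function $\vartheta$, with values in $[0,1]$ and vanishing on the support of $\mathcal Z$, such that

$$\varpi=\tfrac13\rho_*\mathbf 1\{\vartheta=1\}-\Lambda\mathbf 1\{\vartheta<1\}$$

has positive mean. The pattern is now fixed, and constants may depend on it.

### 2. Reduction of the spiking network

By Eq. (3), we can choose $\mu_0>0$ with

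$$4\mu_0w_{\rm ii}\Lambda_{\rm i}<x_{\rm i},\qquad x_{\rm i}+w_{\rm ie}\Lambda<(1-4\mu_0)w_{\rm ii}\Lambda_{\rm i}.$$

Put $\widetilde{\mathcal Z}=\mathcal Z+\mathcal Z'$, and choose $A>0$ with $A|\widetilde{\mathcal Z}|_\infty\le\mu_0\Lambda_{\rm i}$. Set $G_0=g_1\overline Kr_{\rm i}^2$ and $G_1=g_1A^2/L$.

Split each population into $L$ groups whose sizes differ by at most one, and let $\omega(l)$ be the group of cell $l$. The input is

$$\xi_j=\frac{G_1B_{\rm e}}P\,D_{\omega(j)}\cdot\mathcal Z,\qquad \xi_k=B_{\rm i}\big(A\widetilde{\mathcal Z}_{\omega(k)}/\Lambda_{\rm i}-\chi_k\big). \tag{C3}$$

The $\chi_k(t)$ are independent and uniform on $[0,1]$, and are redrawn at multiples of $1/B_{\rm i}$. The constants $B_{\rm e},B_{\rm i}\ge1$ will not depend on $N$ or $\eta$.

Define the scale $\ell(t)=\varepsilon B_{\rm e}+\eta t$ and the shifted time $\hat t=\ell(t)/\eta$. The two learned quantities are

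$$f_j(t)=-G_0\eta\int_0^t\psi_j,\qquad d_j(t)=\frac{\ell(0)}PD_{\omega(j)}-\eta\int_0^t\psi_j\,M\mathcal Z.$$

**Lemma 4.** *For each $\delta\in(0,1)$ there is a $B_{\rm i}$ such that, for large $N$, $\eta\le\varepsilon$ and $\ell(t)\le1$,*

$$|\varepsilon h_j+\Delta b-f_j-G_1d_j\cdot\mathcal Z|\le\delta\ell+R_j,\qquad |b|\le C_1\ell+\langle R_j\rangle. \tag{C4}$$

*The remainders $R_j\ge0$ satisfy*

$$\mathbb E\int_0^t\langle R_j\rangle\le C_\delta\,\hat t\,\big(\sqrt{\varepsilon\ell}+\ell^2\big). \tag{C5}$$

*Neither constant depends on $B_{\rm e}$, and $C_1$ does not depend on $\delta$.*

*Proof.* We call a term *negligible* if its absolute value satisfies Eq. (C5).

*Step 1: the weights.* Let $\Theta_{jk}(t)=\eta\int_0^t\psi_j\,(K*\lambda_k)$, so that $|\Theta_{jk}|\le C\ell$. We claim that

$$\mathbb E\langle|\theta_{jk}-\theta^*-\Theta_{jk}|\rangle_{j,k}\le C\eta(1+\sqrt t+\sqrt\varepsilon\,t)\le C\sqrt{\varepsilon\ell}. \tag{C6}$$

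Split the double integral in Eq. (4) according to which spike comes later. Compensating the later spike, and also the term in $S_k$, costs $O(\eta\sqrt t)$.

On $t_1>t_2$, compensating the earlier spike leaves the error $\eta\int_0^t\lambda_jn_k$, where $n_k(t)=\int_0^tK(t-t_2)\,d\tilde S_k(t_2)$. We have

$$\Big\langle\Big(\int_0^t\lambda_jn_k\Big)^2\Big\rangle_k\le\Lambda^2\iint_{[0,t]^2}|\langle n_k(t')n_k(t'')\rangle_k|\,dt'dt''.$$

For $t'<t''$, split the integral defining $n_k(t'')$ at $t'$. The earlier part is $O(e^{-c(t''-t')})$ in $L^2$. The later part, multiplied by $n_k(t')$ and averaged over $k$, is $O(\varepsilon)$ by orthogonality. The right side therefore has mean $O(t+\varepsilon t^2)$.

The region $t_1<t_2$ is treated in the same way, averaging over $j$. Boundary terms are $O(\eta)$. This proves Eq. (C6).

In the definition of $v_j$, we now compensate the spikes and use

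$$|\tilde w_{jk}(t')-g_1\Theta_{jk}(t)|\le C|\theta_{jk}-\theta^*-\Theta_{jk}|(t')+C\ell(t)^2+C\eta(t-t')\qquad(t'\le t).$$

We then replace $a_{jk}$ by $1$ using Eq. (A1). Up to negligible terms,

$$v_j(t)=g_1\eta\int_0^t\psi_j(t_1)\Gamma(t_1,t)\,dt_1,\qquad \Gamma(t_1,t)=\langle(K*\lambda_k)(t_1)\,(\alpha*\lambda_k)(t)\rangle_k. \tag{C7}$$

*Step 2: the mean excitatory rate.* We have $|\Gamma|\le C$ and $\varepsilon|\xi_j|\le C\ell$, and $\zeta_j$ is negligible. So Eq. (A4) gives $b\bar\psi\le-c|b|+C\ell+R$, where $R\ge0$ is negligible and $c,C$ do not depend on $B_{\rm i}$.

Let $C_1=2C/c$ and $F=(|b|-C_1\ell)_+$. Multiplying the last inequality by $F/|b|$ gives $(F^2/2)'\le-cF/2+R$. Hence $F$ is negligible, which proves the second part of Eq. (C4). In particular, $\mathbb E\int_0^t|b|\le C_\delta\hat t\ell$.

*Step 3: the inhibitory rates.* Put $\mu=\sqrt NU/B_{\rm i}$ and $\mu_\omega=\mu+A\widetilde{\mathcal Z}_\omega/\Lambda_{\rm i}$. By Eq. (A6), $h_k=B_{\rm i}(\mu_{\omega(k)}-\chi_k)+z_k$.

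We use the following consequence of Kiefer's inequality [16]. For $n'$ independent, identically distributed points in one or two dimensions, the supremum distance between the empirical and true distribution functions has second moment $O(1/n')$. Since it is a supremum, the bound applies to thresholds that depend on the network.

If $|\mu_{\omega(k)}-\chi_k|\ge B_{\rm i}^{-1/2}$ and $|z_k|\le B_{\rm i}^{1/2}/2$, then $h_k$ has the sign of $\mu_{\omega(k)}-\chi_k$ and $|h_k|\ge B_{\rm i}^{1/2}/2$. Count the other cells using Kiefer's inequality and Eq. (A6), with the traces dominated by independent Poisson traces. This gives

$$\big\langle|\lambda_k-\Lambda_{\rm i}\mathbf 1\{\chi_k<\mu_{\omega(k)}\}|\big\rangle\le CB_{\rm i}^{-1/2}+W,\qquad\mathbb EW^2\le C\varepsilon^2, \tag{C8}$$

with $C$ independent of $B_{\rm i}$. We let $W$ also absorb the errors of the empirical distribution functions.

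For large $B_{\rm i}$, the choice of $\mu_0$ gives $\langle\beta_k\rangle\le-c+CW$ when $\mu\ge1-2\mu_0$. Similarly, $\langle\beta_k\rangle\ge c-CW$ when $\mu\le2\mu_0$. Let $F_1$ be the distance from $U$ to the interval $\varepsilon B_{\rm i}[2\mu_0,1-2\mu_0]$. For large $N$, Itô's formula gives

$$\tfrac12(\mathbb EF_1^2)'\le\mathbb E\big[-F_1^2+F_1(\varepsilon B_{\rm i}-c+CW)\big]+C\varepsilon^2\le-\tfrac c2\,\mathbb EF_1+C\varepsilon^2 .$$

We have $F_1(0)\le\varepsilon B_{\rm i}$, and $F_1\ge\varepsilon B_{\rm i}\mu_0$ whenever $\mu\notin[\mu_0,1-\mu_0]$. The expected time that $\mu$ spends outside this interval up to $t$ is therefore at most $C_{B_{\rm i}}\varepsilon(1+t)$.

At all other times, every $\mu_\omega$ lies in $[0,1]$. At those times set $q_k=\mathbf 1\{\chi_k<\mu_{\omega(k)}\}-\mu_{\omega(k)}$, and otherwise set $q_k=0$. Then

$$\lambda_k=\bar\lambda_{\rm i}+A\widetilde{\mathcal Z}_{\omega(k)}+\Lambda_{\rm i}q_k+\text{error}_k .$$

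Here $\langle|\text{error}_k|\rangle$ is at most $CB_{\rm i}^{-1/2}$ plus a bounded term whose expected integral up to $t$ is at most $C_{B_{\rm i}}\varepsilon(1+t)$.

If the noise is redrawn between $t'$ and $t''$, Kiefer's inequality in two dimensions gives $\mathbb E|\langle q_k(t')q_k(t'')\rangle|\le C\varepsilon$. Thus $\langle(\alpha*q_k)^2\rangle$ and $\langle(K*q_k)^2\rangle$ are at most $C/B_{\rm i}$ plus a term of mean $O(\varepsilon)$.

*Step 4: the kernel $\Gamma$.* For convolutions started at time zero, $\alpha*\widetilde{\mathcal Z}=\mathcal Z$ and $K*\widetilde{\mathcal Z}=M\mathcal Z+O(e^{-ct})$. Evaluate $\alpha*\bar\lambda_{\rm i}$ and $K*\bar\lambda_{\rm i}=M(\alpha*\bar\lambda_{\rm i})$ by Eq. (A3). The coordinates of $\mathcal Z$ sum to zero, so cross terms cancel up to $O(1/N)$. We obtain

$$\Big|\Gamma(t_1,t)-\overline Kr_{\rm i}^2-\frac{A^2}L\,M\mathcal Z(t_1)\cdot\mathcal Z(t)\Big|\le CB_{\rm i}^{-1/2}+\mathcal E(t_1)+\mathcal E(t).$$

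By Steps 2 and 3, $\mathbb E\int_0^t\mathcal E\le C_{B_{\rm i}}[1+\hat t(\sqrt\varepsilon+\ell)]$. The constant term covers the initial transient and the values after time $t$.

The contribution of $\mathcal E$ to Eq. (C7) is negligible. For large $B_{\rm i}$, the contribution of $CB_{\rm i}^{-1/2}$ is at most $\delta\ell$. Substitution in $\varepsilon h_j=-\Delta b-v_j+\zeta_j+\varepsilon\xi_j$ proves Eq. (C4). ∎

### 3. Growth of the imbalance

From here on, $c$ and $C$ do not depend on $\delta$. We take $\delta$ small and $B_{\rm i}$ as in Lemma 4. Let

$$\mathcal R_j=\int_0^{T/\eta}\frac{R_j(t)}{\ell(t)\,\hat t}\,dt .$$

Suppose that $\varepsilon B_{\rm e}\le T\le\delta/2$. Summing Eq. (C5) over the intervals on which $\ell$ doubles gives $\mathbb E\langle\mathcal R_j\rangle\le C_\delta(B_{\rm e}^{-1/2}+T)$.

Choose $B_{\rm e}\ge\delta^{-2}$ and $T\le\delta/2$ so that this bound is at most $\delta^3/2$, and then take $N$ large. With probability at least $1/2$, we have $\langle\mathcal R_j\rangle\le\delta^3$. The rest of the proof is deterministic on this event.

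For $t\le T/\eta$, we have $\ell\le\delta$ and $\eta\le\varepsilon\le\delta^2\ell$. In particular, if $|\varepsilon h_j|\ge\delta\ell$, then $\psi_j=\varsigma(\operatorname{sign}h_j)+O(\delta)$.

Call cell $j$ *good* if $\mathcal R_j\le\delta^2$, and *accurate* at a given time if $R_j\le\delta\ell$. Call a time *regular* if at most a fraction $\delta$ of the cells are inaccurate. By Markov's inequality:

- All but a fraction $\delta$ of the cells are good.
- A good cell is inaccurate for a total time at most $\delta\hat t$ in $[0,t]$.
- The irregular times in $[0,t]$ have measure at most $\delta\hat t$.

We also have, using Eq. (C4),

$$\int_0^t\langle R_j\rangle\le\delta^3\ell\hat t,\qquad\int_0^t|b|\le C\ell\hat t,\qquad\int_0^tb^2\le C\delta\ell\hat t. \tag{C9}$$

**The pauses keep $f_j$ small.** We claim that every good cell satisfies

$$|f_j(t)|\le C\sqrt\delta\,\ell(t). \tag{C10}$$

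First, $\bar f=-G_0\eta\,(b+\int_0^tb)$, so $|\bar f|\le C\delta\ell$. The triangle inequality gives

$$\langle|f_j-\Delta b|\rangle\ge\tfrac13\big(\langle|f_j|\rangle+\Delta|b|\big)-|\bar f|.$$

Where $\vartheta>0$ we have $\mathcal Z=0$. There we apply Eq. (A2) with $y=f_j-\Delta b$, together with Eq. (C4). Combining this with the trivial bound $\psi_jf_j\ge-\Lambda|f_j|$ gives, at all times,

$$\langle\psi_jf_j\rangle\ge\varpi\langle|f_j|\rangle+c\,\vartheta|b|+\Delta\vartheta\,b\bar\psi-C(\delta\ell+\langle R_j\rangle).$$

Integrate over $[0,t]$. The left side gives $-\langle f_j(t)^2\rangle/(2G_0\eta)\le0$. The function $\varpi$ is a positive constant plus the derivative of a bounded function, and $|f_j'|\le C\eta$. Hence $\int\varpi\langle|f_j|\rangle\ge-C\ell$. Integration by parts also gives $\int\vartheta b\bar\psi\ge-C\int b^2$. By Eq. (C9) and $\hat t\ge\delta^{-2}$,

$$\int_0^t\vartheta|b|\le C\delta\ell\hat t.$$

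Fix $t$. The times in $[0,t]$ at which $\vartheta=1$ and $\Delta|b|>\sqrt\delta\,\ell(t)$ have measure at most $C\sqrt\delta\,\hat t$.

Suppose that a good cell has $f_j(t)>4\sqrt\delta\,\ell(t)$, and let $t_1$ be the last earlier time at which $f_j$ equals this value. Consider a time in $(t_1,t)$ at which $\vartheta=1$, the cell is accurate, and $\Delta|b|\le\sqrt\delta\,\ell(t)$. By Eq. (C4), $\varepsilon h_j\ge\delta\ell(t)$, so $\psi_j\ge\rho_*/3$.

Thus $\psi_j\ge\varpi$ on $(t_1,t)$ outside a set of measure $C\sqrt\delta\,\hat t$. It follows that $\int_{t_1}^t\psi_j\ge-C\sqrt\delta\,\hat t$, which gives the upper bound in Eq. (C10). The lower bound is symmetric.

**The pattern grows.** We claim that, for all good cells and all $t\le T/\eta$,

$$|Pd_j(t)-\ell(t)D_{\omega(j)}|_1<m\nu\,\ell(t)/8. \tag{C11}$$

The left side is zero at $t=0$. By continuity, it suffices to assume the weak inequality on $[0,t]$ and deduce the strict one at $t$. Put

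$$\Omega=G_1\nu\ell/P,\qquad X=-\Delta b-\Omega\bar Y,\qquad\mathfrak m=m\,\Omega\,|Y|_\infty .$$

On $\mathcal A$ we have $\mathfrak m\ge c\ell$. The vector in Eq. (C11) has coordinate sum zero. For small $\delta$, Eqs. (C2), (C4) and (C10) therefore show that accurate good cells satisfy

$$|\varepsilon h_j-X-\Omega Y_{\pi(\omega(j))}|\le\mathfrak m/8+C\sqrt\delta\,\ell\le\mathfrak m/4\qquad\text{on }\mathcal A. \tag{C12}$$

We next show that the common term $X$ is usually smaller than $\mathfrak m/2$. Consider a regular time in $\mathcal A$.

If $X>\mathfrak m/2$, the accurate good cells in the $n+3$ roles with $\epsilon_r\ge0$ fire at rate $\Lambda-O(\delta)$. By the choice of $n$, $\bar\psi\ge\Lambda/L-C\delta$.

If $X<-\mathfrak m/2$, the accurate good cells in all but $n$ roles fire at rate $O(\delta)$. Then $\bar\psi\le-\Lambda/L+C\delta$.

Now $X'=-X-\Delta\bar\psi+O(\ell)$ and $\mathfrak m'=O(\ell)$. Hence $F_2=(|X|-\mathfrak m/2)_+$ satisfies $F_2'\le-c\,\mathbf 1\{F_2>0\}$ at almost every regular time in $\mathcal A$, and $F_2'\le C$ almost everywhere.

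Multiply by a nonnegative periodic Lipschitz cutoff that is supported in $\mathcal A$ and equals one on $\mathcal A_0$. Integration by parts, Eq. (C9) and $\ell\le\delta$ give

$$\big|\{t'\in\mathcal A_0\cap[0,t]:F_2(t')>0\}\big|\le C\int_0^tF_2+C\delta\hat t\le C\delta\hat t. \tag{C13}$$

At the remaining times in $\mathcal A_0$, Eqs. (C1) and (C12) show that an accurate good cell in a nonbuffer role $r$ has

$$\epsilon_r\,\varepsilon h_j\ge\mathfrak m/4\ge c\ell, \tag{C14}$$

and therefore $\psi_j=\sigma_r+O(\delta)$.

For each good cell, $\psi_j$ is thus within $C\delta\hat t$, in $L^1[0,t]$, of a function satisfying the hypothesis of Lemma 3. Sum that lemma over full periods, and bound the last partial period by $C\eta$. This gives

$$|Pd_j(t)-\ell(t)D_{\omega(j)}|_1\le m\nu\ell/10+C\delta\ell<m\nu\ell/8$$

for small $\delta$. Eq. (C11) is proved.

Finally, consider $t\in[T/(2\eta),T/\eta]$, where $\ell\ge T/2$. The set $\mathcal A_0$ occupies a fixed positive fraction of this interval. The irregular times and the times in Eq. (C13) occupy a fraction $O(\delta)$. At the other times in $\mathcal A_0$, Eq. (C14) gives $\langle|h_j|\rangle\ge cT\sqrt N$. This holds on an event of probability at least $1/2$, so $\mathcal I(T/\eta)\ge cT\sqrt N$. The input in Eq. (C3) is bounded independently of $N$ and $\eta$, which completes the proof. ∎
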